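\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\regret}{\mathcal R}
\newcommand{\Yset}{\mathcal Y}
\newcommand{\yhat}{\widehat y}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\sumK}{\sum_{i=1}^K}

\title{The Exact Regret-Variance Trade-Off in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with $K$ experts and strongly convex losses. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi proved a regret bound that decreases linearly in the variance, that is, in the cumulative squared distance between the predictions of the learner and those of the expert. We determine all concave regret-variance trade-offs that can be guaranteed under a bound on the observed gradients: a trade-off is achievable if and only if Brownian motion crosses an associated curve with probability at most $1/K$. This holds for every $K\ge2$, with no loss in constants or lower-order terms. When each expert has its own curve, the condition becomes a Kraft inequality. The upper bound rests on a comparison, with constant one, between Rademacher martingales and Brownian motion at concave boundaries. We also find the exact constant in every linear trade-off, including for the squared loss, and a bound that retains the full curvature term, with optimal leading constants. Finally, we sharpen the high-probability guarantees of online to batch conversion.
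\end{abstract}

\section{Introduction}

Prediction with expert advice is played in rounds $t=1,2,\ldots$ on an interval $\Yset\subseteq\reals$, possibly unbounded, whose interior contains $0$. In round $t$, each of $K\ge2$ experts announces $y_t(i)\in\Yset$, and the learner picks a convex combination $\yhat_t$ of these numbers. The environment sees $\yhat_t$ and chooses a differentiable loss $\ell_t$ whose gradient $g_t=\ell_t'(\yhat_t)$ satisfies $|g_t|\le G$, where $G>0$ is known. The losses are $\mu$-strongly convex:
\[
\ell_t(y)-\ell_t(x)\le (y-x)\ell_t'(y)-\frac\mu2(y-x)^2\qquad\text{for all }x,y\in\Yset.
\]
With $d_t(i)=\yhat_t-y_t(i)$, the regret, the variance, and the normalized linearized regret against expert $i$ are
\[
\regret_T(i)=\sumT\big(\ell_t(\yhat_t)-\ell_t(y_t(i))\big),\qquad
V_T(i)=\sumT d_t(i)^2,\qquad
S_T(i)=\frac1G\sumT g_td_t(i).
\]
Strong convexity relates them by
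\begin{equation}\label{eq:linearize}
\regret_T(i)\le G\,S_T(i)-\frac\mu2V_T(i).
\end{equation}

The main result of \citet[Section 3.1]{HZC22} is an algorithm which, for a given $\eta\in(0,\frac12]$, guarantees
\begin{equation}\label{eq:source}
\regret_T(i)\le\frac{M^2\log K}{\eta}-\Big(\frac\mu2-\eta\Big)V_T(i),
\end{equation}
where $M$ bounds both the gradients and the range of the predictions. For $\eta<\mu/2$, a large variance therefore forces the regret to be negative. We ask which bounds on the regret in terms of the variance are possible.

A \emph{curve} is a continuous function $f:[0,\infty)\to[0,\infty)$. Curves $f_1,\ldots,f_K$ are \emph{achievable} if some algorithm guarantees, against every environment,
\begin{equation}\label{eq:goal}
\regret_T(i)\le G\,f_i\big(V_T(i)\big)-\frac\mu2V_T(i)\qquad\text{for all }T\ge1,\ i\in[K].
\end{equation}
The bound \eqref{eq:source} corresponds to a straight line. Concave curves are the infima of nonnegative lines, so they describe all collections of bounds like \eqref{eq:source} that one might require simultaneously. For a standard Brownian motion $B$, let
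\[
\pi(f)=\Prob\big(B_v>f(v)\text{ for some }v\ge0\big).
\]
The following theorem is our central result.

\begin{theorem}\label{th:main}
For every $K\ge2$, concave curves $f_1,\ldots,f_K$ are achievable if and only if
\begin{equation}\label{eq:kraft}
\sumK\pi(f_i)\le1.
\end{equation}
\end{theorem}

For lines we have the classical formula
\begin{equation}\label{eq:line}
\Prob\big(B_v>a+mv\text{ for some }v\ge0\big)=e^{-2am},\qquad a,m\ge0.
\end{equation}
Hence the first term of \eqref{eq:source} can be replaced by $G^2\log K/(2\eta)$ and by nothing smaller. This holds for every $\eta>0$, with no bound on the predictions. Our method also gives exact constants when more is known about the loss.

\begin{example}\label{ex:intro}
Let $\Yset=[-1,1]$ and $\ell_t(y)=(y-y_t)^2$ with $y_t\in[-1,1]$. \citet{HZC22} obtain $\regret_T(i)\le32\log K-\frac12V_T(i)$. Corollary~\ref{cor:lines} gives
\[
\regret_T(i)\le4\log K-\tfrac12V_T(i),
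\]
and shows that $4$ cannot be lowered for any $K\ge2$. With another tuning, Corollary~\ref{cor:lil} gives
\[
\regret_T(i)\le-V_T(i)+\sqrt{8V_T(i)\,(\Lambda+2\log\Lambda+3)},\qquad \Lambda=\log K+\log\big(4+|\log V_T(i)|\big).
\]
\end{example}

\begin{remark}
Brownian motion usually enters online learning as a limit, and returning to discrete time leaves an error term. Theorem~\ref{th:main} has none, although a single round may change $S_T(i)$ and $V_T(i)$ by arbitrarily large amounts. This is a consequence of concavity: for general curves, \eqref{eq:kraft} is necessary but not sufficient.
\end{remark}

\paragraph{Contributions and Outline.}
Section~\ref{sec:alg} gives the algorithm and our main technical tool, Lemma~\ref{lem:brownian}. Together they prove that \eqref{eq:kraft} is sufficient. Section~\ref{sec:lower} shows that it is necessary, for arbitrary curves and also for the squared loss. In Section~\ref{sec:explicit} we derive explicit trade-offs, and in Section~\ref{sec:stat} we apply them to model selection aggregation. Section~\ref{sec:further} gives a lower bound for second-order algorithms with linear losses and states what remains open. The proofs are in the appendices.

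\paragraph{Notation.}
Logarithms are natural, $[K]=\{1,\ldots,K\}$, and $x_+=\max\{x,0\}$. We set $\mathrm{sign}(0)=1$. The total mass of a measure $F$ is $|F|$, and $\delta_\theta$ is the unit mass at $\theta$. Conditional expectation given the first $t-1$ rounds is written $\E_{t-1}$.

\section{Related work}

\paragraph{Negative terms in regret bounds.}
For the squared loss, \citet{Vovk06} constructs strategies for which regret plus variance is $O(\sqrt T)$ against a Hilbert space of predictors. \citet{Win17} uses curvature to cancel the variance in online to batch conversion. \citet{HZC22} keep the negative term in the final bound. Their later paper \citep{HZC23} treats exp-concave losses through a midpoint surrogate, and \citet{LLR26} use a related cancellation for omniprediction. These works do not determine the optimal relation between regret and variance.

\paragraph{Second-order bounds and defensive forecasting.}
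Adapt-ML-Prod \citep{GSE14} and Squint \citep{KE15} adapt to $\eta$. For bounded predictions they achieve curves of order $\sqrt{v\log K}+\log K$, up to iterated logarithms. Recent variants are due to \citet{FHPQW26}, \citet{Luo26} and \citet{Ora26}. Our prediction rule is an instance of defensive forecasting, which goes back to Levin and Takemura and was applied to expert advice by \citet{Vovk07}. His proof for the squared loss uses Hoeffding's lemma, and the upper bound in Corollary~\ref{cor:lines} amounts to keeping a term that he discards. Mixing over learning rates appears in \citet{CV10} and \citet{KE15}. Remark~\ref{rem:kink} explains why mixture potentials do not yield Theorem~\ref{th:main}.

\paragraph{Exact characterizations.}
The closest result we know is Watkins's theorem \citep[see][Appendix]{Vovk07}: for a mixable loss, the regret bound of the Aggregating Algorithm is optimal for each $K$. For the squared loss, this is the single line on which the variance cancels from \eqref{eq:goal}. For two experts and linear losses, \citet{Koo13} describes the achievable pairs of regrets, and \citet{HLPR20} find the optimal anytime regret using Brownian motion. The latter paper and \citet{FHPQW26} use potentials solving the backward heat equation, as we do. \citet{FRS15} characterize achievable adaptive bounds through offset complexities. Their bounds depend on the data and the comparator, whereas $V_T(i)$ also depends on the learner.

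\paragraph{Boundary crossing.}
The method of mixtures \citep{RS70} gives sharp crossing bounds for a special family of smooth curves. Other curves are commonly handled by a union bound over lines \citep{HRMS21}. Comparisons of martingale tails with Bernoulli or Gaussian tails at a fixed time lose a constant factor \citep{Ben04}. We know of no earlier comparison with constant one for all concave boundaries.

\section{Our Algorithm}\label{sec:alg}

To treat several classes of losses together, we allow the range of the gradient to move with the prediction. For a known $\kappa\ge0$, assume that
\begin{equation}\label{eq:gradient}
|g_t-\kappa\yhat_t|\le G.
\end{equation}
The definitions of $S_T(i)$ and of achievability are unchanged. Three cases are of interest.
\begin{enumerate}
\item[(i)] The setting of Theorem~\ref{th:main} is $\kappa=0$.
\item[(ii)] The squared loss with outcomes in $[-1,1]$ has $\kappa=G=\mu=2$.
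\item[(iii)] Losses that are $\mu$-strongly convex and $L$-Lipschitz on all of $\Yset=[-D,D]$, with $L>\mu D$, have $\kappa=\mu$ and $G=L-\mu D$. This is because $\ell_t'(y)-\mu y$ is nondecreasing.
\end{enumerate}

We call $u:\reals\times[0,\infty)\to(0,\infty]$ a \emph{potential} for the curve $f$ if it has the following properties.
\begin{enumerate}
\item[(P1)] The function $u(s,v)$ is lower semicontinuous, nondecreasing in $s$, nonincreasing in $v$, and at least $1$ whenever $s>f(v)$.
\item[(P2)] For each $v$, the function $u(\cdot,v)$ is convex on $(-\infty,f(v)]$.
\item[(P3)] For all $s\le f(v)$ and $d\in\reals$,
\[
\frac{1-p}2\,u\big(s+(p+1)d,\,v+d^2\big)+\frac{1+p}2\,u\big(s+(p-1)d,\,v+d^2\big)\le u(s,v).
\]
This is required for $p=0$ if $\kappa=0$, and for all $p\in[-1,1]$ if $\kappa>0$.
\end{enumerate}

\begin{algorithm}[t]
\caption{Defensive forecasting with one potential per expert}\label{alg:main}
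\begin{algorithmic}
\State \textbf{Input} $G$, $\kappa$, potentials $u_1,\ldots,u_K$
\State \textbf{Initialize} $S_0(i)=V_0(i)=0$ for all $i$
\For{$t=1,2,\ldots$}
\State Receive $y_t(1),\ldots,y_t(K)$ and let $I_t$ be their convex hull
\State Set $\Phi_t^\pm(y)=\sumK u_i\Big(S_{t-1}(i)+\big(\tfrac{\kappa y}{G}\pm1\big)(y-y_t(i)),\ V_{t-1}(i)+(y-y_t(i))^2\Big)$
\State Predict any $\yhat_t\in I_t$ with $\Phi_t^+(\yhat_t)\le1$ and $\Phi_t^-(\yhat_t)\le1$
\State Receive $g_t$ and compute $S_t(i)$ and $V_t(i)$ for all $i$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} keeps the sum of the potentials at most one at both extreme values of the gradient.

\begin{lemma}\label{lem:alg}
Suppose that $u_i$ is a potential for $f_i$ for each $i$, and that $\sum_iu_i(0,0)\le1$. Under \eqref{eq:gradient}, Algorithm~\ref{alg:main} always has an admissible prediction, and $S_T(i)\le f_i(V_T(i))$ for all $T$ and $i$. In particular, it guarantees \eqref{eq:goal}.
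\end{lemma}

\subsection{A Potential for Every Concave Curve}

Our potential is the probability of crossing $f$ from the current state:
\[
u_f(s,v)=\Prob\big(s+B_r>f(v+r)\text{ for some }r\ge0\big).
\]

\begin{lemma}\label{lem:brownian}
If $f$ is a concave curve and $\kappa=0$, then $u_f$ is a potential for $f$. In particular, for all $s,d\in\reals$ and $v\ge0$,
\begin{equation}\label{eq:twopoint}
\tfrac12u_f(s+d,v+d^2)+\tfrac12u_f(s-d,v+d^2)\le u_f(s,v).
\end{equation}
\end{lemma}

Since $u_f(0,0)=\pi(f)$, Lemmas~\ref{lem:alg} and~\ref{lem:brownian} prove the ``if'' part of Theorem~\ref{th:main}.

We sketch the idea behind \eqref{eq:twopoint}. Following Skorokhod, realize the step $\pm d$ by running Brownian motion until it leaves $(-|d|,|d|)$. This takes a random time of mean $d^2$, which we would like to replace by its mean using Jensen's inequality. The obstacle is that $u_f$ is not convex in $v$, since it equals $1$ above the curve. We therefore modify $u_f$ above the curve so that it becomes convex in $v$ and remains a supermartingale along Brownian paths.

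Inequality \eqref{eq:twopoint} also has a purely probabilistic consequence. For independent uniform signs $\xi_t$, predictable real $d_t$, and any concave curve $f$, Ville's inequality applied to $u_f$ gives
\[
\Prob\Big(\sumT\xi_td_t>f\Big(\sumT d_t^2\Big)\text{ for some }T\Big)\le\pi(f).
\]

\subsection{Mixture Potentials}

For a nonzero finite measure $F$ on $(0,\infty)$, let
\[
u_F(s,v)=\int e^{\theta s-\theta^2v/2}\,dF(\theta).
\]
We say that $F$ \emph{covers} $f$ if $u_F(s,v)\ge1$ whenever $s>f(v)$.

\begin{lemma}\label{lem:mixture}
If $F$ covers $f$, then $u_F$ is a potential for $f$ for every $\kappa\ge0$, and $u_F(0,0)=|F|$.
\end{lemma}

Call $f$ a \emph{mixture curve} if some measure of mass $\pi(f)$ covers it. For mixture curves, \eqref{eq:kraft} is therefore sufficient for every $\kappa$. The line $a+mv$ with $m>0$ is a mixture curve, with $F=e^{-2am}\delta_{2m}$. So is the solution of $u_F(f(v),v)=1$ when $F$ has compact support and $|F|<1$, because $u_F(B_v,v)$ is then a continuous martingale tending to $0$ \citep{RS70}.

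\begin{remark}\label{rem:kink}
Mixtures are already lossy for two simultaneous bounds of the form \eqref{eq:source}. Let $f$ be the minimum of two distinct lines with positive slopes and intercepts that meet at some $v>0$, and let $F$ cover $f$. The level curve $\{u_F=1\}$ is smooth for $v>0$ while $f$ has a corner, so $u_F(f(v_0),v_0)>1$ for some $v_0>0$. With positive probability, $B$ never crosses $f$ and yet $u_F(B_{v_0},v_0)\ge1$. Ville's inequality then gives $|F|>\pi(f)$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Our environment uses only the quadratic losses
\begin{equation}\label{eq:hardloss}
\ell_t(y)=\frac\mu2(y-\yhat_t)^2+(\kappa\yhat_t\pm G)\,y.
\end{equation}
They satisfy \eqref{eq:gradient} and turn \eqref{eq:linearize} into an equality. Up to additive constants, they equal $(y\pm1)^2$ in case (ii) and $\frac\mu2y^2\pm(L-\mu D)y$ in case (iii). They are thus permitted in all three cases.

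\begin{theorem}\label{th:lower}
Let $\kappa\ge0$, and let $f_1,\ldots,f_K$ be curves, not necessarily concave, with $\sum_i\pi(f_i)>1$. There are a number $N$ and an environment using the losses \eqref{eq:hardloss} such that, against every learner, $S_T(i)>f_i(V_T(i))$ for some $T\le N$ and $i\in[K]$. Hence the curves are not achievable.
\end{theorem}

This completes Theorem~\ref{th:main}. It also shows that \eqref{eq:kraft} characterizes the achievable mixture curves in cases (ii) and (iii). In each round the environment moves two experts slightly away from $0$, balancing them so that no prediction lowers the total crossing probability to second order.

The next result shows that the upper bound needs a shape assumption.

\begin{proposition}\label{prop:nonconcave}
For $K=2$ and $\kappa=0$, there is a nondecreasing curve $f$ with $\pi(f)<\frac12$ such that the pair $(f,f)$ is not achievable.
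\end{proposition}

\section{Explicit Trade-Offs}\label{sec:explicit}

The results of this section hold for every $\kappa\ge0$, and in each of the cases (i)--(iii). Apply \eqref{eq:line}, Lemmas~\ref{lem:alg} and~\ref{lem:mixture}, and Theorem~\ref{th:lower} to $f(v)=(C+\eta v)/G$. This gives the sharp form of \eqref{eq:source}.

\begin{corollary}\label{cor:lines}
Let $\eta>0$ and $C\ge0$. Some algorithm guarantees
\[
\regret_T(i)\le C-\Big(\frac\mu2-\eta\Big)V_T(i)\quad\text{for all $T$ and $i$}
\]
if and only if $C\ge G^2\log K/(2\eta)$.
\end{corollary}

The constant diverges as the coefficient of the variance approaches $\mu/2$. A nonlinear curve retains the whole coefficient.

\begin{corollary}\label{cor:lil}
Let $\Lambda(v)=\log K+\log(4+|\log v|)$, and let
\[
f(v)=\sqrt{2v\big(\Lambda(v)+2\log\Lambda(v)+3\big)},\qquad f(0)=0.
\]
With a suitable mixture potential, Algorithm~\ref{alg:main} guarantees $\regret_T(i)\le Gf(V_T(i))-\frac\mu2V_T(i)$ for all $T$ and $i$. Conversely, let $\alpha,\beta,c\ge0$. If the curve $\sqrt{2v(\alpha\log K+\beta\log(4+|\log v|)+c)}$, used for all experts, is achievable for every $K$, then $\alpha\ge1$ and $\beta\ge1$.
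\end{corollary}

We can now say what a negative term costs. Taking $\eta=\mu/2$ in Corollary~\ref{cor:lines} shows that the minimax regret is $G^2\log K/\mu$. Lowering the corresponding line anywhere, while keeping it continuous, raises its crossing probability above $1/K$. So a bound whose worst case is exactly minimax admits no variance improvement at all.

An additive constant, however, suffices. Take the measures of the two corollaries built for $2K$ experts, and add them. The sum has mass at most $1/K$ and covers the minimum of the two curves. One algorithm thus has regret at most $G^2\log(2K)/\mu$ and also satisfies Corollary~\ref{cor:lil} with $2K$ in place of $K$.

\section{Statistical Learning}\label{sec:stat}

Let $(X_t,Y_t)_{t\ge1}$ be i.i.d.\ copies of $(X,Y)$, and let $h_1,\ldots,h_K$ be measurable $\Yset$-valued predictors with finite risk $R(h)=\E\,\ell(h(X),Y)$. Let $i^\star$ minimize $R(h_i)$. We run the algorithm of Corollary~\ref{cor:lines} on $y_t(i)=h_i(X_t)$ and $\ell_t=\ell(\cdot,Y_t)$, always taking the smallest admissible prediction. Write $\widehat h_t(x)$ for the prediction it would make in round $t$ if $X_t=x$, and set $\bar h_T=\frac1T\sumT\widehat h_t$.

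\begin{theorem}\label{th:batch}
Suppose that, almost surely, $\ell(\cdot,Y)$ is differentiable, $\mu$-strongly convex and $L$-Lipschitz on $\Yset$, and that $|\partial_y\ell(y,Y)-\kappa y|\le G$ on $\Yset$. Let $\eta,\lambda>0$ satisfy $\eta+\lambda\le\mu/2$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T\ge1$,
\[
T\big(R(\bar h_T)-R(h_{i^\star})\big)\le\frac{G^2\log K}{2\eta}+\frac{L^2\log(1/\delta)}{2\lambda}-\Big(\frac\mu2-\eta-\lambda\Big)V_T(i^\star).
\]
In particular, a choice of $\eta$ and $\lambda$ that does not depend on $T$ gives
\[
R(\bar h_T)-R(h_{i^\star})\le\frac{\big(G\sqrt{\log K}+L\sqrt{\log(1/\delta)}\big)^2}{\mu T}.
\]
\end{theorem}

For fixed $\delta$, the leading term is the minimax regret divided by $T$. In the setting of Example~\ref{ex:intro} the bound is $2(\sqrt{\log K}+2\sqrt{\log(1/\delta)})^2/T$, whereas Theorem 1 and Proposition 1 of \citet{HZC23} give $(16\log K+64\log(1/\delta))/T$.

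The first inequality also permits early stopping. With $\eta=\lambda=\mu/8$, the excess risk is nonpositive once $\min_iV_T(i)\ge16(G^2\log K+L^2\log(1/\delta))/\mu^2$. This removes the $\log\log T$ term from the stopping threshold of \citet[Section 4.1]{HZC22}.

\section{Further Extensions}\label{sec:further}

The lower bound extends to linear losses. There the learner chooses a distribution $p_t$ over the experts, observes losses $z_t(i)\in[0,1]$, and has instantaneous regret $r_t(i)=\sum_jp_t(j)z_t(j)-z_t(i)$. Simulate the environment of Theorem~\ref{th:lower} with $\kappa=0$ and $\Yset=[-\frac12,\frac12]$, setting $\yhat_t=\sum_jp_t(j)y_t(j)$ and $z_t(i)=\frac12+g_ty_t(i)/G$. Since $|g_t|=G$, we get $\sum_tr_t(i)=S_T(i)$ and $\sum_tr_t(i)^2=V_T(i)$.

Thus every guarantee of the form $\sum_tr_t(i)\le f_i(\sum_tr_t(i)^2)$ must satisfy \eqref{eq:kraft}. In particular, $f_i(v)=O(1+\sqrt v)$ is impossible even for two experts. The iterated logarithm therefore cannot be dropped from the second-order bound of Squint, although \citet{Ora26} removes it from the data-independent bound.

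Two questions remain open. For $\kappa>0$ we proved that \eqref{eq:kraft} is necessary for all curves, but sufficient only for mixture curves. We do not know whether it suffices for all concave curves in that case. Also, $u_f$ has no closed form in general, and we have not studied the cost of approximating it.

\appendix

\section{Details of Section~\ref{sec:alg} (Our Algorithm)}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Potentials are strictly positive and $K\ge2$, so (P1) gives
\begin{equation}\label{eq:safe}
\sumK u_i(s_i,v_i)\le1\quad\Longrightarrow\quad s_i\le f_i(v_i)\text{ for all }i.
\end{equation}
We prove by induction that $\sum_iu_i(S_t(i),V_t(i))\le1$. This holds for $t=0$. Assume it for $t-1$.

The sets $C_\pm=\{y\in I_t:\Phi_t^\pm(y)\le1\}$ are closed by lower semicontinuity. Let $a\le b$ be the projections of $-G/\kappa$ and $G/\kappa$ onto $I_t$. If $\kappa=0$, let them be the endpoints of $I_t$. For every $i$,
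\[
\Big(\frac{\kappa a}G+1\Big)(a-y_t(i))\le0\qquad\text{and}\qquad\Big(\frac{\kappa b}G-1\Big)(b-y_t(i))\le0.
\]
The monotonicity in (P1) gives $a\in C_+$ and $b\in C_-$. If $a=b$, this point is admissible.

If $a<b$, then $p=\kappa y/G$ lies in $[-1,1]$ for every $y\in[a,b]$. By \eqref{eq:safe} we may apply (P3) to each expert, which gives
\[
\frac{1-p}2\,\Phi_t^+(y)+\frac{1+p}2\,\Phi_t^-(y)\le1.
\]
So the closed sets $C_+$ and $C_-$ cover $[a,b]$, and both meet it. By connectedness they intersect, and an admissible prediction exists.

Let $\yhat_t$ be admissible. By \eqref{eq:safe}, the two numbers
\[
s_i^\pm=S_{t-1}(i)+(\kappa\yhat_t/G\pm1)\,d_t(i)
\]
are at most $f_i(V_t(i))$. By \eqref{eq:gradient}, $S_t(i)=qs_i^++(1-q)s_i^-$ for some $q\in[0,1]$ that does not depend on $i$. Now (P2) gives
\[
\sumK u_i(S_t(i),V_t(i))\le q\,\Phi_t^+(\yhat_t)+(1-q)\,\Phi_t^-(\yhat_t)\le1.
\]
This completes the induction. The lemma follows from \eqref{eq:safe} and \eqref{eq:linearize}.
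\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:brownian}]
A nonnegative concave function on $[0,\infty)$ is nondecreasing. Hence $u_f$ is nonincreasing in $v$. It is clearly positive, nondecreasing in $s$, and equal to $1$ for $s>f(v)$. For each Brownian path, the set of $(s,v)$ from which a crossing occurs is open, so $u_f$ is lower semicontinuous by Fatou's lemma. This proves (P1), and also \eqref{eq:twopoint} for $s>f(v)$.

\medskip\noindent\emph{Step 1: a reduction.}
Let $f_n(v)=f(v)+(1+v)/n$. Then $u_{f_n}\uparrow u_f$ pointwise, and $s\le f(v)$ implies $s<f_n(v)$. Also, $f_n(v+r)\ge f_n(v)+r/n$, so \eqref{eq:line} shows that $u_{f_n}(s,v)\to0$ as $v\to\infty$. The inequalities in (P2) and (P3) survive pointwise limits. Replacing $f$ by $f_n$ and writing $u=u_f$, we may therefore assume that
\begin{equation}\label{eq:decay}
f(v)\to\infty\quad\text{and}\quad u(s,v)\to0\qquad\text{as }v\to\infty,\text{ for each }s,
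\end{equation}
and we need only prove (P2) and (P3) in the region $s<f(v)$.

\medskip\noindent\emph{Step 2: the increments of $u$.}
Define
\[
\tau(s,v)=v+\inf\{r\ge0:s+B_r\ge f(v+r)\}\in[v,\infty].
\]
On each path, $\tau$ is nonincreasing in $s$ and nondecreasing in $v$. For $k,h\ge0$ and $t\ge0$, let
\[
\phi_{k,h}(t)=1-u\big(f(t)-k,\,t+h\big)=\Prob\big(B_r\le k+f(t+h+r)-f(t)\text{ for all }r\ge0\big),
\]
and let $\phi_{k,h}(\infty)=0$. By concavity, $f(t+h+r)-f(t)$ is nonincreasing in $t$, and hence so is $\phi_{k,h}$. It follows that
\[
W_{k,h}(s,v)=\E\,\phi_{k,h}\big(\tau(s,v)\big)
\]
is nondecreasing in $s$ and nonincreasing in $v$ on all of $\reals\times[0,\infty)$. We claim that
\begin{equation}\label{eq:increment}
u(s,v)-u(s-k,v+h)=W_{k,h}(s,v)\qquad\text{if }s<f(v).
\end{equation}
Write $\tau=\tau(s,v)$. We have $\tau>v$, and $s+B_{\tau-v}=f(\tau)$ when $\tau$ is finite. The inequality $s-k+B_r>f(v+h+r)$ cannot hold for $r<\tau-v$. By the strong Markov property,
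\[
u(s-k,v+h)=\E\big[u(f(\tau)-k,\tau+h);\ \tau<\infty\big].
\]
For $t>0$, concavity gives a finite $m\ge0$ with $f(t+r)\le f(t)+mr$ for all $r\ge0$. So $u(f(t),t)=1$ by \eqref{eq:line}. The last display with $k=h=0$ thus reads $u(s,v)=\Prob(\tau<\infty)$. Subtracting proves \eqref{eq:increment}.

With $h=0$, \eqref{eq:increment} shows that $u(s,v)-u(s-k,v)$ is nondecreasing in $s<f(v)$. Thus $u(\cdot,v)$ is midpoint convex on $(-\infty,f(v))$. It is bounded, so it is convex there. This proves (P2).

\medskip\noindent\emph{Step 3: a modification of $u$ that is convex in $v$.}
Fix $h>0$, write $W=W_{0,h}$, and define
\[
U(s,v)=\frac1h\int_v^\infty W(s,t)\,dt\qquad\text{for all }s\in\reals,\ v\ge0.
\]
If $s<f(t)$, then $W(s,t)=u(s,t)-u(s,t+h)$ by \eqref{eq:increment}. If $s\ge f(t)$, then $\tau(s,t)=t$, and
\[
W(s,t)=1-u(f(t),t+h)\ge u(s,t)-u(s,t+h).
\]
By \eqref{eq:decay}, $\int_v^\infty(u(s,t)-u(s,t+h))\,dt=\int_v^{v+h}u(s,t)\,dt$. Since $u(s,\cdot)$ is nonincreasing, we obtain
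\begin{equation}\label{eq:sandwich}
U(s,v)\ge u(s,v+h)\ \text{ for all }(s,v),\qquad U(s,v)\le u(s,v)\ \text{ if }s<f(v).
\end{equation}
The function $U$ is finite, because $W\le1$ and $s<f(t)$ for all large $t$. Since $W(s,\cdot)$ is nonincreasing, $U(s,\cdot)$ is convex on $[0,\infty)$ for every $s\in\reals$.

Next, let $\sigma$ be an almost surely finite stopping time of $B$. For any $(s,t)$, set
\[
\tau'=t+\inf\{r\ge\sigma:s+B_r\ge f(t+r)\},
\]
so that $\tau'\ge\tau(s,t)$. The strong Markov property and the monotonicity of $\phi_{0,h}$ give
\[
\E\,W(s+B_\sigma,t+\sigma)=\E\,\phi_{0,h}(\tau')\le W(s,t).
\]
Integrating over $t\ge v$ and using Tonelli's theorem, we get
\begin{equation}\label{eq:excessive}
\E\,U(s+B_\sigma,v+\sigma)\le U(s,v).
\end{equation}

\medskip\noindent\emph{Step 4: embedding the step.}
Let $s<f(v)$. By symmetry we may assume $d>0$, the case $d=0$ being trivial. Let $\sigma$ be the exit time of $B$ from $(-d,d)$. Then $\E\sigma=d^2$. By reflection, $B_\sigma$ is uniform on $\{-d,d\}$ and independent of $\sigma$. Using \eqref{eq:sandwich}, \eqref{eq:excessive}, Jensen's inequality, and \eqref{eq:sandwich} again,
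\begin{align*}
u(s,v)\ge U(s,v)&\ge\frac12\sum_{\pm}\E\,U(s\pm d,v+\sigma)\\
&\ge\frac12\sum_\pm U(s\pm d,v+d^2)\ge\frac12\sum_\pm u(s\pm d,v+d^2+h).
\end{align*}
Letting $h\downarrow0$ and using lower semicontinuity proves \eqref{eq:twopoint}, which is (P3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixture}]
Each function $e^{\theta s-\theta^2v/2}$ has the required monotonicity and convexity, and $u_F$ is lower semicontinuous by Fatou's lemma. As $F$ covers $f$, (P1) and (P2) follow. For (P3), let $\xi$ equal $p+1$ with probability $(1-p)/2$, and $p-1$ otherwise. It has mean zero and lies in an interval of length $2$. Hoeffding's lemma gives $\E e^{\theta d\xi}\le e^{\theta^2d^2/2}$. Multiply by $e^{\theta s-\theta^2(v+d^2)/2}$ and integrate with respect to $F$.
\end{proof}

\section{Details of Section~\ref{sec:lower} (Lower Bounds)}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
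For $\alpha,H>0$, define
\[
A_i=\{(s,v):0\le v\le H,\ s\ge f_i(v)+\alpha\},\qquad \Omega_i=\{(s,v):v\ge0,\ s\le f_i(v)\}.
\]
For $(s,v)\in\reals^2$, let
\[
w_i(s,v)=\Prob\big((s+B_r,v+r)\in A_i\text{ for some }r\ge0\big).
\]
As $\alpha\downarrow0$ and $H\uparrow\infty$, we have $w_i(0,0)\uparrow\pi(f_i)$. Fix $\alpha$ and $H$ so that $\sum_iw_i(0,0)=1+\gamma$ with $\gamma>0$. Each $w_i$ takes values in $[0,1]$, is nondecreasing in $s$, and vanishes for $v>H$.

We use two classical facts. First, the probability that space-time Brownian motion hits a closed set is smooth outside that set, where it solves
\begin{equation}\label{eq:heat}
\partial_vw+\tfrac12\partial_s^2w=0
\end{equation}
\citep{Doob84}. Second, if a solution of \eqref{eq:heat} is bounded by $1$ on a disc, then each of its derivatives at the center is bounded by a constant depending only on the radius and the order of the derivative \citep[Section 2.3.3]{Evans10}. Since $f_i$ is uniformly continuous on $[0,H+1]$, the sets $A_i$ and $\Omega_i$ are a positive distance apart. Hence, for some $\rho>0$, the derivatives of $w_i$ of order at most three are bounded on the $\rho$-neighborhood of $\Omega_i$, for every $i$.

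\medskip\noindent\emph{The environment.}
Fix a small $\varepsilon\in(0,1]$ with $[-\varepsilon,\varepsilon]\subseteq\Yset$. Write $(s_i,v_i)=(S_{t-1}(i),V_{t-1}(i))$ and $\Psi=\sum_iw_i(s_i,v_i)$. The environment plays round $t$ as follows, for as long as $\Psi>1$ and $(s_i,v_i)\in\Omega_i$ for all $i$.

Since $\Psi>1$, at least two of its terms are positive. So there are $j\ne k$ with $v_j,v_k\le H$. Let $c_i=\partial_sw_i(s_i,v_i)\ge0$. Choose $y_t(j)\ge0\ge y_t(k)$ with
\[
y_t(j)-y_t(k)=\varepsilon,\qquad c_jy_t(j)+c_ky_t(k)=0,
\]
and let all other experts predict $0$. Then $\sum_ic_iy_t(i)=0$. Any convex combination $\yhat_t$ satisfies $|\yhat_t|\le\varepsilon$ and $|d_t(i)|\le\varepsilon$. After seeing $\yhat_t$, use the sign of $\yhat_t$ in \eqref{eq:hardloss}, so that
\[
\xi:=g_t/G=\mathrm{sign}(\yhat_t)+\kappa\yhat_t/G.
\]

\medskip\noindent\emph{The effect of one round.}
The implied constants below do not depend on $\varepsilon$, the state, or the learner. We have $\xi^2=1+O(\varepsilon)$. For small $\varepsilon$, the segment from $(s_i,v_i)$ to the new state stays within distance $\rho$ of $\Omega_i$. Taylor's formula and \eqref{eq:heat} give
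\begin{align*}
w_i\big(s_i+\xi d_t(i),v_i+d_t(i)^2\big)-w_i(s_i,v_i)
&=c_i\xi d_t(i)+\frac{\xi^2-1}2\,d_t(i)^2\,\partial_s^2w_i(s_i,v_i)+O(\varepsilon^3)\\
&=c_i\xi d_t(i)+O(\varepsilon^3).
\end{align*}
The first-order terms sum to $\xi\yhat_t\sum_ic_i\ge0$. Thus $\Psi$ decreases by at most $C\varepsilon^3$, for a constant $C$. In the same round, $\sum_i\min\{v_i,H+1\}$ increases by at least $d_t(j)^2+d_t(k)^2\ge\varepsilon^2/2$.

\medskip\noindent\emph{Conclusion.}
The last sum never exceeds $K(H+1)$, so play stops after at most $N=2K(H+1)/\varepsilon^2$ rounds. Over these rounds $\Psi$ decreases by at most $2CK(H+1)\varepsilon$, which is less than $\gamma$ for small $\varepsilon$. So $\Psi>1$ still holds when play stops. It must therefore stop because $S_T(i)>f_i(V_T(i))$ for some $i$. As \eqref{eq:linearize} is an equality for these losses, \eqref{eq:goal} fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonconcave}]
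For $z,r>0$, let $q(z,r)=\Prob(\max_{v\le r}B_v>z)=2\Prob(B_r>z)$, and set
\[
\bar q(z,d)=\tfrac12q(z-d,1-d^2)+\tfrac12q(z+d,1-d^2).
\]
Let $a\approx0.674$ solve $q(a,1)=\frac12$. Taylor's formula and $\partial_rq=\frac12\partial_z^2q$ give
\[
\bar q(a,d)=\frac12-\frac{d^4}{12}\,\partial_z^4q(a,1)+O(d^6).
\]
Here $\partial_z^4q(a,1)=2(a^3-3a)\varphi(a)<0$, where $\varphi$ is the standard normal density. Choose $\varepsilon\in(0,a/2)$ such that $\pm\varepsilon\in\Yset$ and $\bar q(a,d)>\frac12$ for $0<|d|\le2\varepsilon$. By compactness, there is $b>a$ with
\begin{equation}\label{eq:gain}
\bar q(b,y-\varepsilon)+\bar q(b,y+\varepsilon)>1\qquad\text{for all }|y|\le\varepsilon.
\end{equation}
Let $f(v)=b+n(v-1)_+$. As $n\to\infty$, $\pi(f)$ decreases to $q(b,1)<\frac12$. Fix $n$ with $\pi(f)<\frac12$.

In the first round, let the experts predict $\varepsilon$ and $-\varepsilon$. By \eqref{eq:gain}, whatever the learner predicts, one of the two signs in \eqref{eq:hardloss} gives
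\[
\sum_{i=1}^2q\big(b-S_1(i),\,1-V_1(i)\big)>1.
\]
The crossing probabilities of the two curves $v\mapsto f(V_1(i)+v)-S_1(i)$ then sum to more than one. Applying Theorem~\ref{th:lower} to these curves from the second round on proves the claim.
\end{proof}

\section{Details of Section~\ref{sec:explicit} (Explicit Trade-Offs)}

\begin{proof}[Proof of Corollary~\ref{cor:lil}]
We combine countably many lines, in the spirit of the stitching of \citet{HRMS21}. For $j\in\mathbb Z$, let
\[
\Lambda_j=\log K+\log(|j|+e),\qquad n_j=\big\lceil\sqrt{\Lambda_j}\,\big\rceil\le2\sqrt{\Lambda_j},\qquad \Gamma_j=\Lambda_j+2\log\Lambda_j+2\le3\Lambda_j.
\]
Split $[j-\frac12,j+\frac12]$ into $n_j$ equal intervals, and denote their midpoints by $\log v_{j,k}$. Set
\[
\theta_{j,k}=\sqrt{2\Gamma_j/v_{j,k}},\qquad F=\sum_{j\in\mathbb Z}\sum_{k=1}^{n_j}e^{-\Gamma_j}\delta_{\theta_{j,k}}.
\]
Comparing the sum with an integral and using $\Lambda_0\ge1+\log2$, we find
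\[
|F|\le\frac2{e^2K}\sum_{j\in\mathbb Z}\frac1{(|j|+e)\Lambda_j^{3/2}}\le\frac2{e^2K}\Big(\frac1{e\Lambda_0^{3/2}}+\frac4{\sqrt{\Lambda_0}}\Big)<\frac{0.9}K.
\]
Given $v>0$, choose $(j,k)$ with $|j-\log v|\le\frac12$ and $|\log(v/v_{j,k})|\le1/(2n_j)$. The corresponding atom contributes at least $1$ to $u_F(s,v)$ as soon as
\[
s\ge\frac{\Gamma_j}{\theta_{j,k}}+\frac{\theta_{j,k}v}2=\sqrt{2\Gamma_jv}\,\cosh x,\qquad\text{where }x=\frac12\log\frac v{v_{j,k}}.
\]
Since $x^2\le1/(16\Lambda_j)$, we have $\cosh^2x\le e^{x^2}\le1+1/(8\Lambda_j)$, and so $\Gamma_j\cosh^2x\le\Gamma_j+1$. Also $\Lambda_j\le\Lambda(v)$. The threshold above is therefore at most $f(v)$.

For $v=0$ and $s>0$, choose $v'>0$ with $f(v')<s$. Then $u_F(s,0)\ge u_F(s,v')\ge1$. Thus $F$ covers $f$, and Lemmas~\ref{lem:alg} and~\ref{lem:mixture} give the upper bound.

For the converse, call the curve in question $\tilde f$. Theorem~\ref{th:lower} requires $\pi(\tilde f)\le1/K$. If $\beta<1$, the law of the iterated logarithm gives $\pi(\tilde f)=1$. If $\alpha<1$, then $\pi(\tilde f)\ge\Prob(B_1>\tilde f(1))=K^{-\alpha+o(1)}$, which exceeds $1/K$ for large $K$.
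\end{proof}

\section{Details of Section~\ref{sec:stat} (Statistical Learning)}

\begin{proof}[Proof of Theorem~\ref{th:batch}]
Let $d_t=d_t(i^\star)$, $r_t=\ell_t(\yhat_t)-\ell_t(y_t(i^\star))$, and $\gamma=2\lambda/L^2$. Put $x=\gamma r_t$ and $z=\gamma L|d_t|$, so that $\gamma\lambda d_t^2=z^2/2$. The Lipschitz property, strong convexity, and $\lambda\le\mu/2$ give
\[
-z\le x\le z-z^2/2.
\]
The function $x\mapsto1-x-e^{-x-z^2/2}$ is concave. It is nonnegative at both ends of this interval, because $e^{z-z^2/2}\le1+z$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Hence it is nonnegative on the whole interval, and
\[
\E_{t-1}e^{-\gamma(r_t+\lambda d_t^2)}\le1-\gamma\,\E_{t-1}r_t\le e^{-\gamma\E_{t-1}r_t}.
\]
It follows that $\exp\big(\gamma\sumT(\E_{t-1}r_t-r_t-\lambda d_t^2)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-\delta$,
\[
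\sumT\E_{t-1}r_t\le\regret_T(i^\star)+\lambda V_T(i^\star)+\frac{L^2\log(1/\delta)}{2\lambda}\qquad\text{for all }T.
\]
We have $\E_{t-1}r_t=R(\widehat h_t)-R(h_{i^\star})$, so by convexity the left side is at least $T(R(\bar h_T)-R(h_{i^\star}))$. Bounding $\regret_T(i^\star)$ by Corollary~\ref{cor:lines} proves the first claim. For the second, choose $\eta$ and $\lambda$ with $\eta+\lambda=\mu/2$ and $\eta/\lambda=G\sqrt{\log K}\big/\big(L\sqrt{\log(1/\delta)}\big)$.
\end{proof}

\end{document}
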